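# On the Hájek representation of center-outward rank statistics under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-outward ranks yield distribution-free tests of independence between random vectors. The theory of these tests rests on a Hájek representation: a rank statistic differs by $o_{\rm P}(n^{-1})$ from an oracle statistic that knows the marginal distributions. This representation is known under independence, and hence under contiguous alternatives. We extend it to all joint distributions with absolutely continuous marginals. A finite-sample inequality with a dimension-free constant shows that the remainder is $o(n^{-1}+\rho^2)$ in quadratic mean, uniformly over the dependence structure. Here $\rho$ may be the maximal correlation, the Hellinger distance to independence or, for bounded kernels and continuous center-outward distribution functions, the strong mixing coefficient. For rank distance covariance, this order cannot be improved and the continuity condition is necessary. As a consequence, we obtain the limiting power on entire nonparametric root-$n$ neighborhoods of independence, including their non-contiguous and singular members, and consistency between the local and the fixed regime.

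## 1 Introduction

Ranks remove the unknown marginal distributions from the problem of testing independence, but they are not themselves independent. Hájek's method approximates a rank statistic by a statistic of independent observations. This paper determines how far from the null hypothesis that approximation holds for multivariate ranks.

### 1.1 Asymptotic representations for multivariate ranks

Ranks based on measure transportation were introduced by Chernozhukov et al. (2017) and Hallin et al. (2021). Shi, Drton and Han (2022) and Deb and Sen (2023) combined them with distance covariance. Shi, Hallin, Drton and Han (2022), henceforth SHDH, treated the larger class of generalized symmetric covariances. Their main result (Theorems 5.1 and 5.2) compares a rank statistic $\widetilde W_n$ with its oracle version $W_n$:

$$\widetilde W_n-W_n=o_{\rm P}(n^{-1})\qquad\text{under independence.}\tag{1.1}$$

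Contiguity carries (1.1) to root-$n$ alternatives in quadratic mean differentiable families.

Related theory covers general reference distributions (Deb, Bhattacharya and Sen, 2021), joint independence (Niu and Bhattacharya, 2022), regression (Hallin, Hlubinka and Hudecová, 2023), and Spearman- and Kendall-type statistics (Shi, Drton, Hallin and Han, 2025). The distributional results in these papers also concern the null hypothesis and contiguous alternatives. At fixed alternatives, Deb, Bhattacharya and Sen (2021) prove consistency, and Ghosal and Sen (2022) derive rates for related statistics from rates for the rank maps.

For univariate ranks there is a classical theory away from the null (Chernoff and Savage, 1958; Hájek, 1968; Ruymgaart, Shorack and van Zwet, 1972). It uses the explicit form and root-$n$ accuracy of the empirical distribution function. Empirical transport maps generally have neither property (Hütter and Rigollet, 2021), although limit theorems for transport potentials and their functionals have recently appeared (González-Sanz, Mordant and Sheng, 2026; Kono, 2026). To our knowledge, no version of (1.1) covers general non-contiguous alternatives.

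### 1.2 Desirable properties

We seek a representation with four properties.

1. *Validity under any dependence.* It should need neither a parametric model nor a joint density.
2. *Finite-sample form.* It should follow from an inequality that separates the effect of the marginals from that of the dependence.
3. *Weak conditions.* It should allow irregular marginals, discontinuous kernels and normal scores.
4. *Sharpness.* The order of the remainder should be the best possible.

### 1.3 Contribution of this paper

Let $\rho_q(P)$ be the norm of the covariance form of the joint law $P$ on $L^q\times L^q$. We prove that

$$\|\widetilde W_n-W_n\|_{2}=o\big(n^{-1}+\rho_q(P)^2\big)\tag{1.2}$$

uniformly over all $P$ with given marginals, or with marginals converging to given ones (Theorem 4.2). For $2\le q<\infty$, the marginals need only be absolutely continuous. For $q=\infty$, their limits must have continuous center-outward distribution functions.

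Taking $\rho_q=0$ recovers (1.1), and the bound $\rho_q\le1$ recovers consistency at fixed alternatives. In between, (1.2) shows that (1.1) holds whenever $\rho_q=O(n^{-1/2})$. Theorem 4.3 shows that (1.1) fails on every neighborhood of larger order. Theorem 5.1 draws the consequences for power.

The proof requires no rate for the ranks and no linearization of the transport problem. Interchanging two observations in one block interchanges their ranks and leaves all other ranks unchanged. Together with the antisymmetry of the kernels, this cancels the low-order terms when a moment of $\widetilde W_n-W_n$ is expanded around independence. Grothendieck's inequality controls the remaining terms.

**Outline of the paper.** Sections 2 and 3 introduce the statistics and the coefficients $\rho_q$. Section 4 contains the representation and its sharpness, and Section 5 the power analysis. Proofs are in the appendix.

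**Notation.** The set of $m$-tuples $\mathbf i=(i_1,\dots,i_m)$ of distinct elements of $\{1,\dots,n\}$ is $I^n_m$. The open unit ball of $\mathbb R^d$ is $\mathbb S_d$, and $\nu_d$ is the law on $\mathbb S_d$ with independent uniform radius and uniform direction. The absolutely continuous laws on $\mathbb R^d$ form the class $\mathcal P_d^{\rm ac}$. We write $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|_s$ for $L^s$ norms. The angle between two vectors, divided by $2\pi$, is $\mathsf{Arc}(\cdot,\cdot)$, set to zero if either vector vanishes. Results of SHDH are numbered as in the arXiv version.

## 2 Rank-based generalized symmetric covariances

Let $(X_{1i},X_{2i})$, $i\le n$, be independent copies of $(X_1,X_2)\sim P$, with marginals $P_k\in\mathcal P^{\rm ac}_{d_k}$ for $k=1,2$. Nothing else is assumed about $P$.

There is a unique convex $1$-Lipschitz function $\Psi_k$ on $\mathbb R^{d_k}$, with $\Psi_k(0)=0$, whose gradient pushes $P_k$ to $\nu_{d_k}$ (see Section A.2.2). We call it the *potential* of $P_k$. Its gradient is the center-outward distribution function.

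Let $\mathcal P^{\rm c}_d\subseteq\mathcal P_d^{\rm ac}$ consist of the laws whose potential is differentiable everywhere, so that its gradient is continuous. This class contains all laws with a density locally bounded away from $0$ and $\infty$ on $\mathbb R^d$ (Figalli, 2018; Hallin et al., 2021).

For each $n$ and $k$, fix a grid of $n$ distinct points in $\mathbb S_{d_k}$. We assume that the uniform distributions on these grids converge weakly to $\nu_{d_k}$. Let $(R_{k1},\dots,R_{kn})$ be the almost surely unique arrangement of the grid that minimizes $\sum_i|X_{ki}-R_{ki}|^2$, and put $U_{ki}=\nabla\Psi_k(X_{ki})$. Write $R_{k\mathbf i}=(R_{ki_1},\dots,R_{ki_m})$, and define $U_{k\mathbf i}$ likewise.

Take $m\ge4$, measurable functions $f_k:(\mathbb R^{d_k})^m\to\mathbb R$, and continuous scores $J_k:[0,1)\to[0,\infty)$. Let $\mathbf J_k(u)=J_k(|u|)u/|u|$, with $\mathbf J_k(0)=0$. With $H$ the group generated by the transpositions $(1\,4)$ and $(2\,3)$, define the *kernels*

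$$\phi_k(u_1,\dots,u_m)=\sum_{\sigma\in H}\operatorname{sgn}(\sigma)\,f_k\big(\mathbf J_k(u_{\sigma(1)}),\dots,\mathbf J_k(u_{\sigma(m)})\big).$$

They change sign under each of the two transpositions.

**Definition 2.1 (SHDH).** The rank statistic, its oracle version and the associated dependence measure are

$$\widetilde W_n=\frac1{|I^n_m|}\sum_{\mathbf i}\phi_1(R_{1\mathbf i})\phi_2(R_{2\mathbf i}),\qquad W_n=\frac1{|I^n_m|}\sum_{\mathbf i}\phi_1(U_{1\mathbf i})\phi_2(U_{2\mathbf i}),\qquad \mu(P)={\rm E}W_n.$$

**Example 2.1.** The five examples of SHDH are the following.

- (a) Distance covariance: $m=4$ and $f_k=\frac12|w_1-w_2|$.
- (b) Marginal-ordering $D$: $m=5$ and $f_k=\frac12\mathbb 1(w_1,w_2\le w_5\text{ coordinatewise})$.
- (c) Projection-averaging $D$: $m=5$ and $f_k=\frac12\mathsf{Arc}(w_1-w_5,w_2-w_5)$.
- (d) Projection-averaging $R$: $m=6$ and $f_k=\frac12\mathsf{Arc}(w_1-w_{4+k},w_2-w_{4+k})$.
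- (e) Projection-averaging $\tau^*$: $m=4$ and $f_k=\mathsf{Arc}(w_1-w_2,w_2-w_3)+\mathsf{Arc}(w_2-w_1,w_1-w_4)$.

For a function $h$ on $\mathbb S_d^m$, let $\omega_\varepsilon h(u)$ be the supremum of $|h(u')-h(u)|$ over all $u'\in\mathbb S_d^m$ with distinct entries and $\max_\ell|u'_\ell-u_\ell|<\varepsilon$. Let $\bar\phi_k$ be the average of $\phi_k$ over the two orders of its third and fourth arguments. Put $\mathbf m=(1,\dots,m)$.

**Definition 2.2 (Regular kernels).** For $2\le s<\infty$, the kernel $\phi_k$ is *$s$-regular* if $\omega_\varepsilon\phi_k(U_{k\mathbf m})\to0$ almost surely as $\varepsilon\to0$, and the variables $|\phi_k(R_{k\mathbf m})|^s$, $n\ge m$, are uniformly integrable. It is *$\infty$-regular* if it is bounded and, as $\varepsilon\to0$,

$$\Omega_k(\varepsilon):=\sum_{\ell=1}^2\big\|{\rm E}[\omega_\varepsilon\phi_k(U_{k\mathbf m})\mid U_{k\ell}]\big\|_\infty+\big\|{\rm E}[\omega_\varepsilon\bar\phi_k(U_{k\mathbf m})\mid U_{k1},U_{k2}]\big\|_\infty\to0.$$

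These conditions do not involve $P$. An $\infty$-regular kernel is $s$-regular for every $s$.

**Proposition 2.1.**

(i) A bounded, almost everywhere continuous $\phi_k$ is $s$-regular for every finite $s$.

(ii) If $f_k$ is Lipschitz and ${\rm E}J_k(|R_{k1}|)^s\to\int_0^1J_k^s<\infty$, then $\phi_k$ is $s$-regular.

(iii) If $J_k$ is Lipschitz and strictly increasing with $J_k(0)=0$, then all five kernels of Example 2.1 are $\infty$-regular.

On the grids of SHDH, the condition in (ii) is a convergence of Riemann sums, which holds for monotone $J_k\in L^s$. So with normal scores the five examples are $s$-regular for every finite $s$. With Wilcoxon scores $J_k(t)=t$, they are $\infty$-regular.

## 3 Coefficients of dependence

We measure dependence by the norms of the covariance form studied by Bradley and Bryc (1985).

**Definition 3.1.** For $2\le q\le\infty$, let

$$\rho_q(P)=\sup\big\{\operatorname{Cov}(a(X_1),b(X_2)):\ \|a(X_1)\|_q\le1,\ \|b(X_2)\|_q\le1\big\}.$$

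The coefficient is nonincreasing in $q$. The value $\rho_2\le1$ is the maximal correlation. The value $\rho_\infty/4$ is Rosenblatt's strong mixing coefficient $\sup_{A,B}|P(A\times B)-P_1(A)P_2(B)|$.

Put $P_\otimes=P_1\otimes P_2$. Let TV be the total variation distance, and let ${\rm HL}(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then

$$\rho_\infty(P)\le2\,{\rm TV}(P,P_\otimes),\qquad \rho_4(P)\le2\,{\rm HL}(P,P_\otimes).\tag{3.1}$$

The first bound is immediate. For the second, Cauchy–Schwarz bounds the covariance by ${\rm HL}(P,P_\otimes)(\|ab\|_{L^2(P)}+\|ab\|_{L^2(P_\otimes)})$, and each of the two norms is at most $\|a\|_4\|b\|_4$. Neither bound can be reversed, as Example 5.2 shows.

## 4 Asymptotic representation

### 4.1 The representation under arbitrary dependence

Define

$$\Delta_{k,s}=\|\phi_k(R_{k\mathbf m})-\phi_k(U_{k\mathbf m})\|_s,\qquad M_{k,s}=\max\{\|\phi_k(R_{k\mathbf m})\|_s,\|\phi_k(U_{k\mathbf m})\|_s\}.$$

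The first quantity depends on $P$ only through $P_k$. The second does not depend on $P$.

**Theorem 4.1 (Finite-sample inequality).** Let $n\ge m$, let $p\ge2$ be an even integer, and let $2\le q\le\infty$. If $M_{1,pq}$ and $M_{2,pq}$ are finite, then for every $P$ with absolutely continuous marginals,

$$\|\widetilde W_n-W_n\|_p\le6m^3\,\big(\Delta_{1,pq}M_{2,pq}+M_{1,pq}\Delta_{2,pq}\big)\Big(\frac pn+\rho_q(P)^2\Big).$$

If $X_1$ and $X_2$ are independent, the index $pq$ may be replaced by $p$ throughout.

Now let the sample of size $n$ come from a law $P^{(n)}$. Call the sequence $(P^{(n)})$ *admissible* if its marginals are absolutely continuous and converge weakly to absolutely continuous limits. This places no restriction on the dependence.

**Assumption 4.1 (with index $q\in[2,\infty]$).** The sequence $(P^{(n)})$ is admissible and both kernels are $2q$-regular. If $q=\infty$, the limiting marginals belong to $\mathcal P^{\rm c}_{d_1}$ and $\mathcal P^{\rm c}_{d_2}$.

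**Theorem 4.2 (Hájek representation under arbitrary dependence).** Under Assumption 4.1,

$$\|\widetilde W_n-W_n\|_2=o\big(n^{-1}+\rho_q(P^{(n)})^2\big).$$

For an admissible sequence of product laws, $2$-regularity of the kernels suffices.

Since the sequence is arbitrary, the convergence is uniform over all couplings of two given marginals. By (3.1), $\rho_q$ may be replaced by the Hellinger distance to independence when $q=4$, and by the total variation distance when $q=\infty$.

**Remark 4.1.** By Proposition 2.1(i) and (ii), the last sentence of the theorem gives Theorems 5.1 and 5.2 of SHDH. The convergence of Riemann sums in (ii), with $s=2$, is also used in their proof. Away from independence we require $2q$ moments of the kernels, and we do not claim that this number is minimal.

The dependence on $p$ in Theorem 4.1 extends the representation to the range of moderate deviations.

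**Corollary 4.1.** Let Assumption 4.1 hold with $q=\infty$. Suppose that $\phi_1$ and $\phi_2$ are uniformly continuous, as they are for distance covariance with Wilcoxon scores. For every $\eta>0$ there is $c>0$ such that, for all large $n$ and all $1\le x\le cn$,

$${\rm P}\Big\{|\widetilde W_n-W_n|>\eta\Big(\frac xn+\rho_\infty(P^{(n)})^2\Big)\Big\}\le3e^{-x}.$$

### 4.2 Sharpness

From now on, write $\mu_n=\mu(P^{(n)})$.

**Theorem 4.3.** Consider distance covariance with Wilcoxon scores. Let $d_1\ge2$ and let $P_k\in\mathcal P^{\rm ac}_{d_k}$ be arbitrary. Let $0<r_n\le1$ with $nr_n^2\to\infty$, and let $\eta_n\downarrow0$. There is an admissible sequence of absolutely continuous laws, with limiting marginals $P_1,P_2$ and with $\rho_2(P^{(n)})\le r_n$, such that:

(i) $\mu_n/(n^{-1}+\eta_nr_n^2)\to\infty$, and $(W_n-\widetilde W_n)/\mu_n\to1$ in probability;

(ii) the law of $\widetilde W_n$ is within total variation distance $1/n$ of its null law;

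(iii) if $P_1\notin\mathcal P^{\rm c}_{d_1}$, then also $\mu_n\ge c\,\rho_\infty(P^{(n)})^2$ for some $c>0$.

By (i), the representation (1.1) holds for all admissible sequences with $\rho_2\le r_n$ if and only if $r_n=O(n^{-1/2})$. Also by (i), no prescribed rate can replace the factor $o(1)$ in Theorem 4.2. By (iii), the continuity condition for $q=\infty$ is necessary. The construction lets the first marginal vary with $n$, as admissibility permits.

## 5 Power of rank-based tests of independence

### 5.1 Power analysis without contiguity

Put $g_k(u,u')=2{\rm E}\phi_k(u,u',U_{k3},\dots,U_{km})$. By antisymmetry, $g_k$ is *centered*: it integrates to zero in each variable.

**Assumption 5.1.** The functions $g_1,g_2$ are symmetric, square-integrable and nonzero. In their spectral expansions $g_k=\sum_v\lambda_{kv}e_{kv}\otimes e_{kv}$, with $\lambda_{kv}\ne0$ and $e_{kv}$ orthonormal in $L^2(\nu_{d_k})$, all products $\Lambda_{vw}=\lambda_{1v}\lambda_{2w}$ are positive.

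This holds in Example 2.1 for strictly increasing square-integrable scores. Symmetry follows from the invariance of $f_k$ under $(1\,2)(3\,4)$, and the rest is Proposition 5.2 of SHDH.

Let $\theta_{vw}(P)={\rm E}[e_{1v}(U_{11})e_{2w}(U_{21})]$. With independent standard normal variables $\xi_{vw}$, put

$$L_n=\sum_{v,w}\Lambda_{vw}\Big\{\big(\xi_{vw}+\sqrt n\,\theta_{vw}(P^{(n)})\big)^2-1\Big\}.$$

The series is the $L^2$ limit of its square partial sums, which we show to exist. For $\alpha\in(0,1)$, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sum\Lambda_{vw}(\xi_{vw}^2-1)$. The test of SHDH rejects when $n\widetilde W_n>c_\alpha$.

**Theorem 5.1 (Power analysis).** Let Assumptions 4.1 and 5.1 hold.

(i) If $\rho_q(P^{(n)})=O(n^{-1/2})$, then

$$\sup_x\big|{\rm P}(n\widetilde W_n\le x)-{\rm P}(L_n\le x)\big|\to0,$$

and the same holds for $nW_n$. Both the rank test and the oracle test have power ${\rm P}(L_n>c_\alpha)+o(1)\ge\alpha+o(1)$.

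(ii) If $n\mu_n\to\infty$ and $\rho_q(P^{(n)})^2=O(\mu_n)$, then $\widetilde W_n/\mu_n\to1$ in $L^2$, and the power tends to one.

(iii) For each $\beta>0$ there is $C_\beta$, depending only on $\alpha,\beta,g_1,g_2$, such that the power is at least $1-\beta+o(1)$ whenever $\rho_q(P^{(n)})^2=O(\mu_n)$ and $\liminf n\mu_n\ge C_\beta$.

The condition $\rho_q^2=O(\mu_n)$ cannot be omitted. In Theorem 4.3, $n\mu_n\to\infty$ and the oracle test is consistent, while the power of the rank test tends to $\alpha$.

### 5.2 Examples

Theorem 5.3 of SHDH concerns alternatives $\delta=\delta_0/\sqrt n$ with $\delta_0$ fixed. The next result is uniform from that scale up to a fixed value of $\delta$.

**Corollary 5.1.** Let $(Q_\delta)$ be a family of absolutely continuous laws that is quadratic mean differentiable at $0$ with score $\dot\ell$, and let $Q_0$ be a product law. Let the kernels be $8$-regular and satisfy Assumption 5.1. Suppose that

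$$\gamma_{vw}:={\rm E}_{Q_0}[\dot\ell(X_{11},X_{21})e_{1v}(U_{11})e_{2w}(U_{21})]\ne0\quad\text{for some }(v,w).$$

Then for every $\beta>0$ there are $C,\delta^*>0$ such that the power against $Q_\delta$ is at least $1-\beta$ for all $n\ge m$ and all $C/\sqrt n\le|\delta|\le\delta^*$.

The condition on $\gamma_{vw}$ is the one on which the proof of Theorem 5.3 of SHDH rests.

**Example 5.1 (Mixtures).** Let $P^{(n)}=(1-\delta_n)P_1\otimes P_2+\delta_nP^*$, where $P^*$ is any coupling of $P_1$ and $P_2$. Then $\rho_2\le\delta_n$. For $\delta_n=\delta_0/\sqrt n$, Theorem 5.1 gives

$$n\widetilde W_n\rightsquigarrow\sum_{v,w}\Lambda_{vw}\big\{(\xi_{vw}+\delta_0\theta_{vw}(P^*))^2-1\big\}.$$

If $P^*$ is carried by the graph of a function, about $\delta_0\sqrt n$ observations fall in a Lebesgue null set, so contiguity fails. If $P^*$ has other absolutely continuous marginals, then $\rho_\infty\le6\delta_n$ by (3.1), and the case $q=\infty$ is available.

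**Example 5.2 (Singular alternatives).** Let $X_1$ be uniform on $[0,1]^d$. Obtain $X_2$ by independently keeping each binary digit of $X_1$ with probability $\delta_n>0$, and otherwise replacing it by a fair bit. The Walsh expansion gives $\rho_2=\delta_n$. The law of large numbers for the digits gives ${\rm TV}(P^{(n)},P_\otimes)=1$. Thus (1.1) holds for $\delta_n=O(n^{-1/2})$, although the law of a single observation is singular to every null distribution.

## 6 Conclusion

The Hájek representation of center-outward rank statistics requires only that the two vectors be weakly dependent. Its remainder is negligible against $n^{-1}+\rho_q^2$, and no smaller order holds for all admissible sequences. Theorem 4.1 uses nothing about the ranks except permutation equivariance, so it applies equally to other reference distributions and other notions of rank.

## Appendix A: Proofs

Constants $C$ may change from line to line. They depend on neither $n$ nor $P$.

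### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* Part (i) is immediate. In (ii), $\phi_k$ is almost everywhere continuous and $|\phi_k(u)|\le C(1+\sum_\ell J_k(|u_\ell|))$. The variables $J_k(|R_{k1}|)^s$ converge in law and their means converge to the mean of the limit, so they are uniformly integrable.

In (iii), $\mathbf J_k$ extends to a continuous injection of the closed ball, so the kernels are bounded. Each coordinate of $\mathbf J_k(U_{k1})$ is atomless. Let $(h,I)$ be one of $(\phi_k,\{1\})$, $(\phi_k,\{2\})$ and $(\bar\phi_k,\{1,2\})$. We claim that for every choice of $(u_\ell)_{\ell\in I}$ in the closed ball, and almost every choice of the other arguments, $h$ has a limit at $u$ along tuples with distinct entries.

The claim is clear in (a). In (b)–(d), a discontinuity requires $w_5$ or $w_6$ to share a coordinate with one of $w_1,\dots,w_4$, which has probability zero. In (e), a discontinuity requires two arguments to coincide, so only the case $h=\bar\phi_k$ and $w_1=w_2$ needs attention. The terms of $2\bar\phi_k$ that involve $w_1-w_2$ are

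$$\mathsf{Arc}(w_1-w_2,w_2-w_j)+\mathsf{Arc}(w_2-w_1,w_1-w_j),\qquad j=3,4.$$

For distinct points, the angle sum of a triangle shows that this expression equals $\frac12+\mathsf{Arc}(w_1-w_j,w_2-w_j)$. The latter is continuous wherever $w_j\notin\{w_1,w_2\}$, which proves the claim.

If $\Omega_k(\varepsilon)\not\to0$, then for one of the three choices of $(h,I)$ there are $\varepsilon_j\to0$ and conditioning values with distinct entries along which the conditional expectation of $\omega_{\varepsilon_j}h$ stays away from zero. Along a subsequence these values converge in the closed ball. The claim and dominated convergence give a contradiction. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorem 4.1

We use Grothendieck's inequality with constant $2$ (see Pisier, 2012). For a finite real matrix $(t_{xy})$ and vectors $a_x,b_y$ of norm at most one in a real Hilbert space, it states that

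$$\sum_{x,y} t_{xy}\langle a_x,b_y\rangle\le2\max_{\epsilon_x,\epsilon'_y=\pm1}\sum_{x,y} t_{xy}\epsilon_x\epsilon'_y.$$

The following lemma combines the classical factorization form of this inequality with the multiplicativity of Hilbert space operator norms. The same idea underlies the direct product theorem for discrepancy of Lee, Shraibman and Špalek (2008).

Put $D=P-P_\otimes$. For a function $A$ of $s$ first-block variables and a function $B$ of $s$ second-block variables, write $D^{\otimes s}(A,B)=\int AB\,dD^{\otimes s}$.

**Lemma A.1.** For $2\le q\le\infty$,

$$|D^{\otimes s}(A,B)|\le(2\rho_q)^s\|A\|_{L^q(P_1^{\otimes s})}\|B\|_{L^q(P_2^{\otimes s})}.$$

*Proof.* The measure $D^{\otimes s}$ is a finite signed sum of couplings of $P_1^{\otimes s}$ and $P_2^{\otimes s}$. The form is therefore continuous on $L^2\times L^2$. Conditional expectations on refining finite product partitions that generate the Borel sets converge in $L^2$ and contract $L^q$. Discretization does not increase $\rho_q$. We may thus assume that $P_1$ and $P_2$ have finite supports.

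For a finite family of functions $(a_t,b_t)$, put $\bar a=(\sum_ta_t^2)^{1/2}$ and $\bar b=(\sum_tb_t^2)^{1/2}$. Grothendieck's inequality for the matrix $D(\{(x,y)\})\bar a(x)\bar b(y)$ gives

$$\sum_tD(a_t,b_t)\le2\rho_q\|\bar a\|_q\|\bar b\|_q\le\rho_q\big(\|\bar a^2\|_{q/2}+\|\bar b^2\|_{q/2}\big).$$

Let $w=(w_1,w_2)$ range over pairs of nonnegative functions of norm at most one in the duals of $L^{q/2}(P_1)$ and $L^{q/2}(P_2)$. Let $Q_w$ be the symmetric matrix of the quadratic form

$$(a,b)\mapsto\rho_q\Big(\int a^2w_1\,dP_1+\int b^2w_2\,dP_2\Big)-D(a,b).$$

The preceding inequality says that $\max_w\operatorname{tr}(Q_wZ)\ge0$ for every positive semidefinite $Z$ of trace one. Both $w$ and $Z$ range over compact convex sets, and the trace is affine in each. By the minimax theorem, some $Q_w$ is positive semidefinite.

Replacing $(a,b)$ by $(ta,\pm b/t)$ and optimizing over $t$ yields

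$$|D(a,b)|\le2\rho_q\|a\|_{L^2(w_1P_1)}\|b\|_{L^2(w_2P_2)}.$$

The $s$-th tensor power of this form has norm at most $(2\rho_q)^s$ on the product $L^2$ spaces. Finally, Hölder's inequality gives $\int A^2w_1^{\otimes s}\,dP_1^{\otimes s}\le\|A\|_q^2$, and likewise for $B$. ∎

An *array on block $k$* is a family $a=(a_{\mathbf i})_{\mathbf i\in I^n_m}$ of measurable functions of $x\in(\mathbb R^{d_k})^n$ with the following two properties for almost every $x$.

- *Equivariance:* $a_{\mathbf i}(x_{\pi(1)},\dots,x_{\pi(n)})=a_{\pi(\mathbf i)}(x)$ for every permutation $\pi$.
- *Antisymmetry:* $a_{\mathbf i}$ changes sign when $i_1$ and $i_4$, or $i_2$ and $i_3$, are interchanged.

We evaluate $a$ at $(X_{k1},\dots,X_{kn})$ and put $\|a\|_s=\|a_{\mathbf i}\|_s$, which does not depend on $\mathbf i$. For arrays $a$ on block 1 and $b$ on block 2, let $[a,b]=|I^n_m|^{-1}\sum_{\mathbf i}a_{\mathbf i}b_{\mathbf i}$.

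**Lemma A.2.** For even $p\ge2$ and $2\le q\le\infty$,

$$\big\|[a,b]\big\|_p\le6m^3\,\|a\|_{pq}\|b\|_{pq}\,(p/n+\rho_q^2).$$

Under independence, $pq$ may be replaced by $p$.

*Proof.* Normalize $\|a\|_{pq}=\|b\|_{pq}=1$ and put $\zeta=8\rho_q+(m^3p/n)^{1/2}$. Since $m^3\ge64$, we have $e\zeta^2\le6m^3(p/n+\rho_q^2)$. It suffices to prove the bound $e\zeta^2$. For $\zeta\ge1$ this follows from Hölder's inequality, so assume $\zeta<1$.

The moment ${\rm E}[a,b]^p$ is the average of ${\rm E}(AB)$ over $\mathbf i^1,\dots,\mathbf i^p\in I^n_m$, where

$$A=\prod_{t=1}^pa_{\mathbf i^t},\qquad B=\prod_{t=1}^pb_{\mathbf i^t}.$$

Hölder's inequality gives $\|A\|_q\le1$ and $\|B\|_q\le1$.

**Step I (Cancellation).** Among the $2p$ pairs $\{i^t_1,i^t_4\}$ and $\{i^t_2,i^t_3\}$, call a pair *free* if each of its labels occurs only once in the list of all $mp$ labels. Let $N$ be the number of free pairs. Interchanging the two first-block observations of a free pair changes the sign of one factor of $A$ and leaves the other factors unchanged.

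Let $T$ be any set of labels containing the free pairs. Condition on the observations with labels outside $T$, and substitute $P=P_\otimes+D$ for each observation in $T$. This gives

$${\rm E}(AB)=\sum_{S\subseteq T}{\rm E}\,D^{\otimes S}(A_S,B_S).\tag{A.1}$$

Here $A_S$ is $A$ integrated against $P_1$ in the variables with labels in $T\setminus S$, and $B_S$ is defined likewise with $P_2$. The expectations on the right are over the observations outside $T$. The sign change shows that

$$A_S=0\quad\text{unless $S$ meets every free pair.}\tag{A.2}$$

**Step II (The remaining terms).** Take $T$ to be the union of the free pairs. By Lemma A.1 and Jensen's inequality, $|D^{\otimes S}(A_S,B_S)|$ is at most $(2\rho_q)^{|S|}$ times the product of the conditional $L^q$ norms of $A$ and $B$. This product has expectation at most one, by Cauchy–Schwarz and $q\ge2$. Summing over the sets $S$ allowed by (A.2), we obtain

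$$|{\rm E}(AB)|\le(4\rho_q+4\rho_q^2)^N\le\zeta^N.\tag{A.3}$$

**Step III (Counting).** Let $K$ be $mp$ minus the number of distinct labels. At most $2K$ positions in the list carry a label that occurs more than once. Hence $N\ge2p-2K$.

Draw the $p$ tuples independently and uniformly, revealing one label at a time. Then $K$ counts the steps that repeat an earlier label. Given the past, a repeat has probability at most $mp/(n-m+1)\le m^2p/n$. The average of $\zeta^N$ is therefore at most

$$\zeta^{2p}\Big(1+\frac{m^2p}{n\zeta^2}\Big)^{mp}\le\zeta^{2p}\Big(1+\frac1m\Big)^{mp}\le(e\zeta^2)^p.$$

Under independence, normalize $\|a\|_p=\|b\|_p=1$ instead. Then ${\rm E}(AB)={\rm E}A\,{\rm E}B$ has absolute value at most one and vanishes if $N>0$. So the case $\zeta\ge1$ is again trivial, (A.3) holds, and Step III applies. ∎

*Proof of Theorem 4.1.* Put $\tilde a_{\mathbf i}=\phi_1(R_{1\mathbf i})$ and $a^0_{\mathbf i}=\phi_1(U_{1\mathbf i})$. Define $\tilde b$ and $b^0$ likewise on block 2. All four are arrays, because the optimal assignment is almost surely unique and hence equivariant. Apply Lemma A.2 to both terms of

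$$\widetilde W_n-W_n=[\tilde a-a^0,\tilde b]+[a^0,\tilde b-b^0].\tag{A.4}$$

This gives the stated bound. ∎

#### A.2.2 Convergence of ranks

We drop the block index. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. It is compact under locally uniform convergence.

By McCann (1995), an absolutely continuous law can be pushed to any other law by the gradient of a convex function, and this gradient is unique almost surely. Let $P\in\mathcal P^{\rm ac}_d$ and let $\nabla\varphi$ push $\nu_d$ to $P$. Then $x\mapsto\sup_{u\in\mathbb S_d}\{\langle u,x\rangle-\varphi(u)\}$, shifted by a constant, is a potential of $P$.

Conversely, the convex conjugate $\Psi^*$ of any potential $\Psi$ is finite on $\mathbb S_d$ and infinite off its closure, and $\nabla\Psi^*$ pushes $\nu_d$ to $P$. This determines $\Psi^*$ up to a constant on $\mathbb S_d$. Convexity and lower semicontinuity then determine it on the boundary. Thus the potential is unique.

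The next lemma is a variant of results of Hallin et al. (2021) and Segers (2022), and its proof follows their compactness arguments.

**Lemma A.3.** Let the sample of size $n$ come from $P^{(n)}\in\mathcal P^{\rm ac}_d$, where $P^{(n)}\to P\in\mathcal P_d^{\rm ac}$ weakly.

(i) The potentials of $P^{(n)}$ converge in $\mathcal C$ to the potential $\Psi$ of $P$, and $R_1-U_1\to0$ in probability.

(ii) If $P\in\mathcal P^{\rm c}_d$, then for every $\varepsilon>0$ there is $c>0$ such that ${\rm P}(\max_i|R_i-U_i|\ge\varepsilon)\le e^{-cn}$ for large $n$.

*Proof.* We begin with a stability property. Suppose that $\Psi_j\in\mathcal C$, that a probability measure $\pi_j$ is carried by the graph of the subdifferential $\partial\Psi_j$, and that the marginals of $\pi_j$ converge to $P$ and $\nu_d$. Then $\Psi_j\to\Psi$. Indeed, the relation $u\in\partial\Psi'(x)$ is closed in $(x,u,\Psi')$. For any subsequential limit $(\pi,\Psi')$, the coupling $\pi$ is therefore carried by the graph of $\partial\Psi'$. So $\Psi'$ is a potential of $P$ and equals $\Psi$.

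(i) The first assertion follows from stability. The pairs $(X_i,R_i)$ are cyclically monotone. Rockafellar's construction gives a measurable choice of $\widehat\Psi_n\in\mathcal C$, a maximum of affine functions with slopes in the grid, such that $R_i\in\partial\widehat\Psi_n(X_i)$. The empirical measure converges to $P$ in probability, so stability gives $\widehat\Psi_n\to\Psi$ in probability.

Every weak limit $(X,R,U)$ of the tight sequence $(X_1,R_1,U_1)$ thus satisfies $X\sim P$ and $R,U\in\partial\Psi(X)$. Since $\Psi$ is differentiable $P$-almost everywhere, $R=U$.

(ii) Let $\Psi_j\to\Psi$ and let $u_j\in\partial\Psi_j(x_j)$ converge to $u$. If $x_j\to x$, then $u=\nabla\Psi(x)$. Suppose instead that $|x_j|\to\infty$ and $x_j/|x_j|\to z$. Monotonicity of $\partial\Psi_j$ gives, in the limit, $\langle u,z\rangle\ge\langle\nabla\Psi(y),z\rangle$ for every $y$. The range of $\nabla\Psi$ is dense in the ball, so $u=z$.

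In both cases the limit is determined by $(x_j)$ alone. A subsequence argument therefore yields a neighborhood $\mathcal N$ of $\Psi$ such that any subgradients of any two members of $\mathcal N$ at a common point differ by less than $\varepsilon$.

For large $n$, the potential of $P^{(n)}$ lies in $\mathcal N$. By stability, so does $\widehat\Psi_n$ whenever the empirical measure lies in a suitable fixed weak neighborhood of $P$. That neighborhood can be defined by finitely many bounded continuous functions, and Hoeffding's inequality completes the proof. ∎

#### A.2.3 Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.*

**Step I (Finite $q$).** Let $\phi_k$ be $s$-regular with $s<\infty$. On the event $\max_{i\le m}|R_{ki}-U_{ki}|<\varepsilon$, we have

$$|\phi_k(R_{k\mathbf m})-\phi_k(U_{k\mathbf m})|\le\omega_\varepsilon\phi_k(U_{k\mathbf m}).$$

By Lemma A.3(i), the difference tends to zero in probability. The law of $U_{k\mathbf m}$ does not depend on $n$, and $\phi_k(U_{k\mathbf m})\in L^s$ by Fatou's lemma. Uniform integrability now gives $\Delta_{k,s}\to0$ and $M_{k,s}=O(1)$. Theorem 4.1 with $p=2$ proves the assertions for finite $q$ and for product laws.

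**Step II (Reduction for $q=\infty$).** Along subsequences on which $\rho_\infty$ is bounded away from zero, the assertion follows from the case $q=2$. We may thus assume that $\zeta_n:=\rho_\infty+n^{-1/2}\to0$. We treat the first term of (A.4); the second is handled by exchanging the blocks.

Fix $\varepsilon>0$ and let $E_k=\{\max_i|R_{ki}-U_{ki}|<\varepsilon\}$. The event $E_1$ is symmetric in the first-block sample, so $a=(\tilde a-a^0)\mathbb 1_{E_1}$ is an array. By boundedness and Lemma A.3(ii), replacing $\tilde a-a^0$ by $a$ causes an exponentially small error in $L^2$. It suffices to prove

$${\rm E}[a,\tilde b]^2\le C\zeta_n^5+C\,\Omega_1(\varepsilon)\zeta_n^4,\tag{A.5}$$

with $C$ independent of $\varepsilon$, and then let $n\to\infty$ and $\varepsilon\to0$.

**Step III (Proof of (A.5)).** Apply (A.1) to $A=a_{\mathbf i}a_{\mathbf j}$ and $B=\tilde b_{\mathbf i}\tilde b_{\mathbf j}$, now with $T$ the set of all labels of $\mathbf i$ and $\mathbf j$. A proportion $O(n^{-K})$ of the pairs $(\mathbf i,\mathbf j)$ share $K$ labels. By Lemma A.1, the term indexed by $S$ is at most $C\rho_\infty^{|S|}\|A_S\|_\infty$.

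Each tuple has at least $2-K$ free pairs. By (A.2), only terms with $2K+|S|\ge4$ survive. Those with $2K+|S|\ge5$ contribute $O(\zeta_n^5)$. It remains to show that $\|A_S\|_\infty\le C\Omega_1(\varepsilon)$ when $2K+|S|=4$.

In a surviving term of this kind, $S$ contains exactly $2-K$ labels of $\mathbf i$, and these lie in different free pairs. Reordering $\mathbf i$ by an element of $H$ changes at most the sign of $A$. We may therefore assume that these labels are among $i_1,i_2$.

If $K\ge1$, we use $|A|\le C\omega_\varepsilon\phi_1(U_{1\mathbf i})$. In $A_S$, all variables of $\mathbf i$ are integrated out, except possibly one of the first two. The required bound follows from the definition of $\Omega_1$.

If $K=0$, both $X_{1i_3}$ and $X_{1i_4}$ are integrated out. Interchanging them changes neither $a_{\mathbf j}$ nor $E_1$. In the integral defining $A_S$, we may thus replace $a_{\mathbf i}$ by $\{\bar\phi_1(R_{1\mathbf i})-\bar\phi_1(U_{1\mathbf i})\}\mathbb 1_{E_1}$. This is bounded in absolute value by $\omega_\varepsilon\bar\phi_1(U_{1\mathbf i})$, and the required bound follows again. ∎

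*Proof of Corollary 4.1.* Multiply the two differences in (A.4) by $\mathbb 1_{E_1}$ and $\mathbb 1_{E_2}$, respectively, and call the resulting sum $Z$. By uniform continuity, the truncated differences have arbitrarily small supremum norms when $\varepsilon$ is small.

Let $p$ be the least even integer with $p\ge x$, so that $p\le3x$. For $\varepsilon$ small enough, independently of $x$ and $n$, Lemma A.2 with $q=\infty$ gives $e\|Z\|_p\le\eta(x/n+\rho_\infty^2)$. By Markov's inequality, $|Z|$ exceeds the right side with probability at most $e^{-x}$. By Lemma A.3(ii), $Z=\widetilde W_n-W_n$ outside an event of probability at most $2e^{-cn}\le2e^{-x}$. ∎

#### A.2.4 Estimates for the oracle statistic

Let $\Gamma$ be the law of $Z_i=(U_{1i},U_{2i})$ and let $\Gamma_0=\nu_{d_1}\otimes\nu_{d_2}$. From here on, $D=\Gamma-\Gamma_0$. Lemma A.1 applies to $\Gamma$, and $\rho_q(\Gamma)\le\rho_q(P)$.

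We say that an identity in several variables $z_i$ holds *marginally a.e.* if it holds whenever the vector of first-block components and the vector of second-block components each avoid a Lebesgue null set. Such an identity holds almost surely under every product of copies of $\Gamma$ and $\Gamma_0$, even if $\Gamma$ is singular.

**Lemma A.4.** Let $h(z_1,\dots,z_{m'})$ be the symmetrization of a finite sum $\sum_t\chi_{1t}\chi_{2t}$, where $\chi_{kt}$ depends only on the components in block $k$. Put $\kappa=\sum_t\|\chi_{1t}\|_{2q}\|\chi_{2t}\|_{2q}$ and let $1\le r\le m'$. Suppose that integrating $m'-r+1$ arguments of $h$ against $\Gamma_0$ gives zero marginally a.e. Then the U-statistic $S_n$ with kernel $h$ satisfies

$$|{\rm E}S_n|\le C\kappa\rho_q^r,\qquad\operatorname{Var}S_n\le C\kappa^2n^{-1}(n^{-1}+\rho_q^2)^{r-1},$$

where $C$ depends only on $m'$.

*Proof.* Let $h_\ell$ be the integral of $h$ against $\Gamma$ in its last $m'-\ell$ arguments. Substitute $\Gamma=\Gamma_0+D$. Terms with fewer than $r-\ell$ factors $D$ vanish by assumption. For the others, use Lemma A.1 in the integrated variables and Cauchy–Schwarz in the remaining ones. Since $\max(4,q)\le2q$, this gives

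$$\|h_\ell\|_{L^2(\Gamma^{\otimes\ell})}\le C\kappa\rho_q^{\max(r-\ell,0)}.$$

The case $\ell=0$ bounds the mean. Hoeffding's variance formula gives $\operatorname{Var}S_n\le C\sum_{\ell\ge1}n^{-\ell}\|h_\ell\|_2^2$, which yields the second bound. ∎

By antisymmetry, integrating all but one argument of $\phi_k$ gives zero. Lemma A.4 with $r=2$ therefore shows that

$$\operatorname{Var}W_n\le Cn^{-1}(n^{-1}+\rho_q^2).\tag{A.6}$$

#### A.2.5 Proof of Theorem 4.3

The construction flattens a small part of the first marginal, so that the empirical ranks cannot see one direction there. The dependence is then placed in that direction.

**Step I (Flattening).** Let $\varphi=\Psi_1^*$, where $\Psi_1$ is the potential of $P_1$. Choose $x_0$ such that $\partial\Psi_1(x_0)$ meets $\mathbb S_{d_1}$. If $P_1\notin\mathcal P^{\rm c}_{d_1}$, take $x_0$ to be a point of nondifferentiability. In that case, strict convexity of the ball shows that $\partial\Psi_1(x_0)$ contains two points of $\mathbb S_{d_1}$, at distance $2\kappa_0>0$, say.

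The affine function $l(u)=\langle x_0,u\rangle-\Psi_1(x_0)$ satisfies $l\le\varphi$, with equality on $\partial\Psi_1(x_0)$. For $j\ge1$, put

$$\varphi_j=\max(\varphi,l+1/j),\qquad O_j=\{u\in\mathbb S_{d_1}:\varphi(u)<l(u)+1/j\}.$$

The open set $O_j$ contains $\partial\Psi_1(x_0)\cap\mathbb S_{d_1}$, and $\nabla\varphi_j=x_0$ on $O_j$. The convex functions $\varphi_j$ converge uniformly to $\varphi$, so $\nabla\varphi_j\to\nabla\varphi$ almost everywhere.

Choose distinct points $y,y'\in O_j$, with $|y-y'|>\kappa_0$ in the nondifferentiable case, and a unit vector $z\perp y-y'$. We can arrange that $z$ is not orthogonal to any difference of two distinct points of any first-block grid. Indeed, there are only countably many such differences, so it suffices to perturb $z$ slightly and replace $y'$ by $y'+\langle y-y',z\rangle z$.

Let $B,B'\subset O_j$ be balls centered at $y,y'$, with a common radius at most $|y-y'|/8$. The density of $\nu_{d_1}$ is bounded below by some $c_0>0$. Define $s_j$ by

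$$s_j\,d\nu_{d_1}=c_0(\mathbb 1_B-\mathbb 1_{B'})\,du,$$

and put $b_j=c_0\operatorname{vol}(B)$. Then $|s_j|\le1$, $\int s_j\,d\nu_{d_1}=0$ and $\|s_j\|_1=2b_j$. Distances between the balls are at least $\frac34|y-y'|$, and distances within a ball are at most $\frac14|y-y'|$. Hence

$$\mathcal E(s_j):=-\iint|u-u'|\,s_j(u)s_j(u')\,d\nu_{d_1}(u)\,d\nu_{d_1}(u')\ge b_j^2|y-y'|>0.\tag{A.7}$$

Using two fixed balls in $\mathbb S_{d_2}$, obtain in the same way a function $s'$ with mean zero, $|s'|\le1$ and $\mathcal E(s')>0$.

**Step II (The joint law).** Let $(U,V)$ have density $1+r_ns_j(u)s'(v)$ with respect to $\Gamma_0$. For $t,t'\in(0,1/j)$, put

$$Y=\nabla\varphi_j(U)+t\langle z,U\rangle z,\qquad X_1=Y+t'U,\qquad X_2=\nabla\Psi_2^*(V).$$

The variable $X_1$ is the gradient at $U$ of a strongly convex function on the ball. The gradient of the conjugate function is Lipschitz and maps $X_1$ back to $U$. So $X_1$ is absolutely continuous, and its center-outward distribution function sends it to $U$. Similarly, $X_2\sim P_2$ and $\nabla\Psi_2(X_2)=V$. The joint law is at most twice the product of its marginals, so it is absolutely continuous.

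The covariance form of this law has rank one, and distance covariance equals $\iint|u-u'||v-v'|\,dD\,dD$. With $c_j=\mathcal E(s_j)\mathcal E(s')$, we therefore have

$$\rho_2\le r_n,\qquad\rho_\infty\le2b_jr_n,\qquad\mu_n=c_jr_n^2.\tag{A.8}$$

**Step III (The ranks are nearly independent).** Translation from $B$ to $B'$ does not change the value of $Y$. Hence ${\rm E}[s_j(U)\mid Y]=0$, and $Y$ is independent of $V$.

Let $h$ be a difference of two distinct points of a first-block grid. The pair $(\langle\nabla\varphi_j(U),h\rangle,\langle z,U\rangle\langle z,h\rangle)$ is atomless, so its law charges at most countably many lines. Thus $\langle Y,h\rangle$ is atomless for all but countably many $t$. Fix one $t$ that works for every $h$.

The optimal assignment of $Y_1,\dots,Y_n$ to the grid is then almost surely unique. It is uniformly distributed by exchangeability, and it is independent of the second block. A unique optimal assignment is unchanged by small perturbations of the data. We can therefore choose $t'=t'(j,n)$ so small that the $X_1$-sample and the $Y$-sample have the same assignment with probability at least $1-1/n$. This proves (ii).

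**Step IV (Choice of $j$).** Let $j=j_n\to\infty$ so slowly that $c_{j_n}/\eta_n\to\infty$ and $c_{j_n}^2nr_n^2\to\infty$. The first marginal converges to $P_1$, so the sequence is admissible. Since the $c_j$ are bounded, (A.8) gives $\mu_n/(n^{-1}+\eta_nr_n^2)\to\infty$.

By (A.6), $W_n/\mu_n\to1$ in probability. By (ii) and Lemma A.2 under independence, $\widetilde W_n=O_{\rm P}(n^{-1})=o_{\rm P}(\mu_n)$. This proves (i). In the nondifferentiable case, (A.7) and (A.8) give $\mu_n\ge\frac14\kappa_0\mathcal E(s')\rho_\infty^2$, which is (iii). ∎

### A.3 Proofs for Section 5

#### A.3.1 Proof of Theorem 5.1

Part (ii) follows from Theorem 4.2 and (A.6). We prove (i) in three steps and then deduce (iii).

For a pair $\chi=(\chi_1,\chi_2)$ of symmetric centered functions of two variables, put

$$G_\chi\big((u,v),(u',v')\big)=\chi_1(u,u')\chi_2(v,v'),\qquad V_n[\chi]=\frac1{n(n-1)}\sum_{i\ne j}G_\chi(Z_i,Z_j).$$

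Write $g=(g_1,g_2)$.

**Step I (Reduction to order two).** Integrating $m-2$ arguments of $\phi_k$ gives zero unless one remaining position is in $\{1,4\}$ and the other is in $\{2,3\}$. In that case it gives $\pm g_k/2$, with the same sign for both $k$. So the second projection of the symmetrization of $\phi_1\phi_2$ under $\Gamma_0$ is $\binom m2^{-1}G_g$, marginally a.e.; compare Lemma 3 of Weihs, Drton and Meinshausen (2018).

The statistic $V_n[g]$, viewed as a U-statistic of order $m$, has the same second projection. Lemma A.4 with $r=3$ yields

$$|\mu(P)-{\rm E}V_n[g]|\le C\rho_q^3,\qquad\|W_n-V_n[g]\|_2\le C(n^{-1}+\rho_q^2)^{3/2}.\tag{A.9}$$

**Step II (The approximating variable).** Let $\mathcal I_1$ and $\mathcal I_2$ be the single and double Wiener–Itô integrals for a white noise with control measure $\Gamma_0$. Define

$$L_n[\chi]=\mathcal I_2(G_\chi)+2\sqrt n\,\mathcal I_1\Big(\int G_\chi(\cdot,z)\,dD(z)\Big)+n\iint G_\chi\,dD\,dD.$$

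Both $nV_n[\chi]$ and $L_n[\chi]$ are bilinear in $\chi$, and they have the same mean. Lemmas A.4 and A.1 give

$$\|nV_n[\chi]\|_2\le C(1+n\rho_q^2)\|\chi_1\|_{2q}\|\chi_2\|_{2q},\qquad\|L_n[\chi]\|_2\le C(1+n\rho_q^2)\|\chi_1\|_q\|\chi_2\|_q.\tag{A.10}$$

If $\chi_1$ and $\chi_2$ have finite rank, then $G_\chi=\sum_t\kappa_t\psi_t\otimes\psi_t$, where the $\psi_t$ are orthonormal products of centered eigenfunctions. Since $\mathcal I_2(\psi_t\otimes\psi_t)=\mathcal I_1(\psi_t)^2-1$, we get

$$L_n[\chi]=\sum_t\kappa_t\Big\{\Big(\mathcal I_1(\psi_t)+\sqrt n\int\psi_t\,dD\Big)^2-1\Big\}.\tag{A.11}$$

For fixed $n$, apply the second bound in (A.10), with $q=2$, to the spectral truncations of $g$. It shows that the series defining $L_n$ converges and represents $L_n[g]$. Taking means and using (A.9), we also obtain

$$\mu(P)=\sum_{v,w}\Lambda_{vw}\theta_{vw}(P)^2+O(\rho_q(P)^3).\tag{A.12}$$

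**Step III (Convergence).** Assume $n\rho_q^2=O(1)$. Let $\chi_k$ be the conditional expectation of $g_k$ given the product of a finite partition of $\mathbb S_{d_k}$ with itself. It is symmetric and centered, and it has finite rank and bounded eigenfunctions. Along refining partitions with vanishing mesh, $\chi_k\to g_k$ in $L^{2q}$. For $q=\infty$ this holds because $g_k$ is also twice the partial integral of $\bar\phi_k$, so that $\|\chi_k-g_k\|_\infty\le2\Omega_k(\varepsilon)$ once the mesh is below $\varepsilon$.

For a fixed pair of partitions,

$$nV_n[\chi]=\frac n{n-1}\sum_t\kappa_t\Big\{\Big(\frac1{\sqrt n}\sum_i\psi_t(Z_i)\Big)^2-\frac1n\sum_i\psi_t(Z_i)^2\Big\}.$$

Each $\psi_t\psi_{t'}$ is a product of bounded functions of the two blocks. Hence $\int\psi_t\psi_{t'}\,d\Gamma=\mathbb 1(t=t')+O(\rho_q)$. Moreover, $\sqrt n\int\psi_t\,d\Gamma=\sqrt n\int\psi_t\,dD$ is bounded. By the Lindeberg theorem, the law of large numbers and (A.11), the bounded Lipschitz distance between the laws of $nV_n[\chi]$ and $L_n[\chi]$ tends to zero.

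Bilinearity and (A.10) extend this to $\chi=g$. By (A.9) and Theorem 4.2, it also holds with $nW_n$ or $n\widetilde W_n$ in place of $nV_n[g]$.

Conditioning on all but one of the $\xi_{vw}$ shows that ${\rm P}(x\le L_n\le x+\varepsilon)\le C\sqrt\varepsilon$, uniformly in $x$ and $n$. The Kolmogorov distance therefore tends to zero as well. Finally, $(\xi+t)^2$ stochastically dominates $\xi^2$ for every $t$, so ${\rm P}(L_n>c_\alpha)\ge\alpha$. This proves (i).

**Step IV (Part (iii)).** By passing to subsequences and using (ii), we may assume that $n\mu_n$ is bounded. Then (i) applies, and ${\rm E}L_n=n\mu_n+o(1)$ by (A.12). Also,

$$\operatorname{Var}L_n\le2\sum_{v,w}\Lambda_{vw}^2+4\big(\max_{v,w}\Lambda_{vw}\big){\rm E}L_n.$$

Chebyshev's inequality gives ${\rm P}(L_n\le c_\alpha)\le\beta$ once ${\rm E}L_n$ exceeds a constant depending only on $\alpha,\beta,g_1,g_2$. ∎

#### A.3.2 Proof of Corollary 5.1

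Marginalization contracts the Hellinger distance, and this distance is subadditive over products. So $Q_\delta$ is within $3\,{\rm HL}(Q_\delta,Q_0)=O(|\delta|)$ of the product of its marginals. By (3.1), $\rho_4(Q_\delta)=O(|\delta|)$.

We claim that $\theta_{vw}(Q_\delta)/\delta\to\gamma_{vw}$. Let $F_{k,\delta}$ be the marginal center-outward distribution functions of $Q_\delta$. By Lemma A.3(i) and convexity, $F_{k,\delta}\to F_{k,0}$ almost everywhere along any sequence $\delta\to0$.

First take functions $a_k$ that are continuous on the closed ball and have $\nu_{d_k}$-mean zero. Put $t_\delta=(a_1\circ F_{1,\delta})(a_2\circ F_{2,\delta})$. Quadratic mean differentiability implies differentiability of the densities in $L^1$, so

$$\int t_\delta\,dQ_\delta=\int t_\delta\,dQ_0+\delta\int t_\delta\dot\ell\,dQ_0+o(\delta).$$

The first integral on the right factorizes. Each factor is $O(\delta)$, because its integrand has mean zero under $Q_\delta$. Dominated convergence now gives $\delta^{-1}\int t_\delta\,dQ_\delta\to\int t_0\dot\ell\,dQ_0$.

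Both sides are bilinear in $(a_1,a_2)$ and bounded by $C\|a_1\|_4\|a_2\|_4$. The convergence therefore extends to all mean-zero $a_k\in L^4$. The eigenfunctions belong to $L^4$ because $g_k\in L^8$, which proves the claim.

By (A.12), $\liminf_{\delta\to0}\mu(Q_\delta)/\delta^2\ge\Lambda_{vw}\gamma_{vw}^2>0$. If the corollary failed, there would be $n_j$ and $\delta_j$ with $j/\sqrt{n_j}\le|\delta_j|\le1/j$ and power below $1-\beta$. Along this sequence $n_j\to\infty$, $n_j\mu(Q_{\delta_j})\to\infty$ and $\rho_4^2=O(\mu)$. Theorem 5.1(ii) with $q=4$, whose proof applies along subsequences, gives a contradiction. ∎
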